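\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Hs}{\mathcal{H}_{sup}^{c}}
\newcommand{\Hi}{\mathcal{H}_{inf}^{\chi}}
\title{\textbf{\Large Continuous Viscosity Solutions for Differential Games with Impulse Controls: Complexity of Well-Posedness and a Barrier to Approximation}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
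\maketitle

\begin{abstract}
This paper studies the double-obstacle Hamilton-Jacobi-Bellman-Isaacs (HJBI) equation of a deterministic, finite-horizon, zero-sum differential game in which both players use impulses, under the assumptions of El Asri and Lalioui. We call the equation well-posed if it has a bounded uniformly continuous viscosity solution and satisfies the comparison principle in that class. We first show that, for smooth periodic one-dimensional data with constant impulse costs, existence is a complete analytic property, while uniqueness, comparison and well-posedness are complete coanalytic. Hence no Borel condition on the data characterizes any of them. Next, allowing the costs to depend on time and state, we prove that every Borel function from $[0,1]$ to $[0,1]$ is the parameter-to-solution map, at a fixed point, of a $C^\infty$ family of well-posed periodic one-dimensional equations. Conversely, such a map is always Borel, and we determine exactly which maps occur when the solutions are H\"older continuous. Finally, we deduce that no algorithm based on point values of the data converges on all well-posed equations, even if any finite number of successive limits is allowed. The discrete scheme of El Asri and Lalioui already fails on a well-posed equation with a $C^\infty$ solution. All results concern the HJBI equation, not the Elliott-Kalton values.
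\end{abstract}

{\small\noindent\textbf{\textit{Keywords}} Zero-sum differential game, impulse control, viscosity solution, comparison principle, discrete approximation, Baire class, Solvability Complexity Index.\\[2pt]
\textbf{\textit{MS Classifications (2020)}} 49L25, 49N25, 49N70, 65M12, 03E15.}

\section{Introduction}\label{Sect.1}
The dynamic programming treatment of a \textit{differential game (DG)} usually has three stages. One shows that the \textit{Hamilton-Jacobi-Bellman-Isaacs (HJBI)} equation has a \textit{bounded uniformly continuous (BUC)} viscosity solution, one proves a \textit{comparison principle} in that class, and one approximates the solution by a discrete scheme. El Asri and Lalioui \cite{EL22} follow this plan for a game in which both players use impulses. Their jumps and costs depend on time and state, and no relation is imposed between the costs of the two players. We ask how much of the plan can be carried out in that generality, with any criterion for well-posedness and with any numerical method.

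\subsection{The Differential Game and its Assumptions}
Fix a horizon $T>0$ and a discount factor $\lambda>0$. Between impulses the state $y(s)\in\R^n$ follows $\dot y=b(s,y;\theta)$ and produces the running gain $f(s,y;\theta)$, where $\theta\in\R^l$ is chosen by the maximizing player. This player may also move the state from $y$ to $y+g_\xi(s,y;\xi)$ by paying $c(s,y;\xi)$. The minimizing player may move it to $y+g_\eta(s,y;\eta)$ by paying $\chi(s,y;\eta)$. The impulses $\xi$ and $\eta$ range over convex cones $U$ and $V$, and the terminal gain is $G$. The assumptions of \cite{EL22}, which we call \textbf{[H]}, are the following:
\begin{itemize}
\item[\textbf{[H$_{b,f}$]}] The functions $b$ and $f$ are bounded and continuous in $\theta$. They are Lipschitz in $y$ and continuous in $s$, uniformly in the other variables;
\item[\textbf{[H$_{g}$]}] The functions $g_\xi$ and $g_\eta$ are Lipschitz in $(s,y)$, uniformly in the impulse;
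\item[\textbf{[H$_{c,\chi}$]}] The costs have positive infima, are Lipschitz in $y$ uniformly in the other variables, are continuous in $s$ and in the impulse, and are subadditive in the impulse;
\item[\textbf{[H$_{G}$]}] The function $G$ is bounded and Lipschitz, and for all $y,\xi,\eta$,
$$G\bigl(y+g_\xi(T,y;\xi)\bigr)-c(T,y;\xi)\leq G(y)\leq G\bigl(y+g_\eta(T,y;\eta)\bigr)+\chi(T,y;\eta).$$
\end{itemize}

\subsection{The HJBI Equation and its Time Discretization}
The equation attached to these data is
\begin{equation*}
\text{(HJBI)}\quad\max\Bigl\{\min\bigl[-\partial_sv+\lambda v+H(s,y,D_yv),\;v-\Hs v\bigr];\;v-\Hi v\Bigr\}=0
\end{equation*}
on $[0,T)\times\R^n$, with $v(T,\cdot)=G$. Here $H(s,y,p):=\inf_\theta\{-p\cdot b(s,y;\theta)-f(s,y;\theta)\}$ and
\begin{align*}
\Hs v(s,y)&:=\sup_{\xi\in U}\bigl\{v\bigl(s,y+g_\xi(s,y;\xi)\bigr)-c(s,y;\xi)\bigr\},\\
\Hi v(s,y)&:=\inf_{\eta\in V}\bigl\{v\bigl(s,y+g_\eta(s,y;\eta)\bigr)+\chi(s,y;\eta)\bigr\}.
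\end{align*}
The scheme of \cite[Proposition 4.1]{EL22} uses a step $0<h<1/\lambda$ and a damping factor $\Phi(h)\in(0,1)$ which tends to $1$ as $h\to0$. It reads
\begin{equation*}
\begin{aligned}
\text{(HJBI$_h$)}\quad v_h(s,y)=\min\Bigl\{&\Phi(h)\Hi v_h(s,y),\;\max\Bigl[\Phi(h)\Hs v_h(s,y),\\
&\sup_\theta\bigl\{(1-\lambda h)v_h\bigl(s+h,y+hb(s,y;\theta)\bigr)+hf(s,y;\theta)\bigr\}\Bigr]\Bigr\},
\end{aligned}
\end{equation*}
with $v_h(T,\cdot)=G$. We take $h=T/N$ and $s\in\{0,h,\dots,T-h\}$. The right-hand side is a contraction for the supremum norm, with constant $\max\{1-\lambda h,\Phi(h)\}$, so there is a unique bounded solution $v_h$.

\subsection{Related Works}
DGs with impulses go back to Yong \cite{Y94}. When both players use impulses, Cosso \cite{C13} obtains comparison for translation jumps under an inequality which links $c$ and $\chi$ (see also El Asri and Mazid \cite{EM20}). For switching games one assumes that no closed sequence of interventions has zero net cost \cite{DHM,EM18}. It is well known that such \textit{free loops} threaten uniqueness. These hypotheses are sufficient conditions, and it is natural to look for a necessary and sufficient one.

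Regarding approximation, (HJBI$_h$) descends from the schemes of Capuzzo-Dolcetta and Ishii \cite{CDI84} and El Farouq \cite{El17}. Barles and Souganidis \cite{BS91} prove that monotone, stable and consistent schemes converge when comparison holds between \textit{semicontinuous} functions. For one impulse controller, convergence and error estimates are given by Azimzadeh, Bayraktar and Labahn \cite{ABL18} and by Reisinger and Zhang \cite{RZ20}. Zolome and El Asri \cite{ZE24} discretize a stochastic game with two impulse controllers.

The closest ideas to ours come from another subject. Dougherty and Kechris \cite{DK91} showed that recovering a function from its derivative requires arbitrarily long transfinite processes. Bournez and Gozzi \cite{BG24} studied a related phenomenon for ordinary differential equations with a unique solution and a \textit{discontinuous} right-hand side. With a continuous right-hand side, a unique solution is computable from the data, by Collins and Gra\c{c}a \cite{CG09}. We borrow from \cite{DK91} the idea of storing nested limits in the increment of a continuous function. What is new here is that two impulse controllers produce this behavior from $C^\infty$ periodic data, while the comparison principle holds. To measure the difficulty of approximation we use the \textit{Solvability Complexity Index} of Ben-Artzi, Hansen, Nevanlinna and Seidel \cite{BHNS}. We know of no earlier result of this kind for HJBI equations.

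\subsection{Contributions and Outline}
Theorems 3.2, 3.3 and 4.2 of \cite{EL22} assert that, under \textbf{[H]}, comparison holds, a unique BUC solution exists, and $v_h$ converges to it. Our simplest examples show that each assertion needs further hypotheses. Our main results put limits on what can replace them:
\begin{enumerate}
\item For smooth periodic one-dimensional data with $c=\chi=2$, existence of a BUC solution is complete analytic, and uniqueness and comparison in BUC are complete coanalytic (Theorem \ref{Thm.complete}). No Borel condition is equivalent to any of these properties;
\item Suppose that existence and comparison in BUC are simply assumed. Along a smooth one-parameter family, with costs depending on time and state, the solution at a point can be any $[0,1]$-valued Borel function of the parameter, and it is always Borel. For H\"older solutions, the functions which occur are exactly those that are continuous on each of countably many closed sets covering the parameter interval (Theorems \ref{Thm.realize} and \ref{Thm.converse});
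\item Consequently no method which reads finitely many values of the data at each step converges on all these equations, whatever finite number of successive limits it takes (Theorem \ref{Thm.towers}).
\end{enumerate}
In our examples the players can exchange infinitely many impulses, and the payoff of such a play is undefined without a further convention. We therefore work with (HJBI) throughout and make no claim about the lower and upper values.

Section \ref{Sect.2} gives the definitions and introduces a class of model games. Section \ref{Sect.3} treats existence and comparison. Section \ref{Sect.4} describes how the solution depends on the data, and Section \ref{Sect.5} draws the consequences for approximation.

\section{Problem Formulation and Preliminary Results}\label{Sect.2}
\subsection{Well-Posedness and Continuous Families}
Let $\mathcal C$ be the Polish space of continuous functions on $[0,T]\times\R^n$, with locally uniform convergence.

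\begin{definition}[Viscosity Solution]
A function $v\in\mathcal C$ is a sub-solution of (HJBI) if $v(T,\cdot)\leq G$ and, for every $C^1$ function $\phi$,
\begin{equation}\label{eq.visc}
\max\Bigl\{\min\bigl[-\partial_s\phi+\lambda v+H(s,y,D_y\phi),\;v-\Hs v\bigr];\;v-\Hi v\Bigr\}\leq0
\end{equation}
at each local maximum point of $v-\phi$ relative to $[0,T)\times\R^n$. Super-solutions are defined with the two inequalities reversed and with minimum points. A solution is both.
\end{definition}

\begin{definition}[Well-Posedness]
We consider three properties of the data:
\begin{itemize}
\item[(E)] there is a BUC solution;
\item[(U)] there is at most one BUC solution;
\item[(C)] every BUC sub-solution lies below every BUC super-solution.
\end{itemize}
The data are well-posed if (E) and (C) hold. The unique BUC solution is then denoted by $W$.
\end{definition}

\begin{definition}[Continuous Family]
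Let $\Sigma$ be a Polish space. Data indexed by $\sigma\in\Sigma$, all satisfying \textbf{[H]} with the same $n,l,U,V,T,\lambda$, form a continuous family if:
\begin{enumerate}[i.]
\item The functions $b,f,g_\xi,g_\eta,c,\chi,G$ are continuous in $(\sigma,s,y)$, uniformly in the controls;
\item For each $(\sigma,s,y)$, the jumps $g_\xi$ and $g_\eta$ are bounded functions of the impulse.
\end{enumerate}
\end{definition}

The next lemma is the usual stability property.

\begin{lemma}\label{Lem.closed}
For a continuous family, the set of pairs $(\sigma,v)$ such that $v$ is a sub-solution for the data $\sigma$ is closed in $\Sigma\times\mathcal C$. The same holds for super-solutions. Moreover, the BUC functions form a Borel subset of $\mathcal C$.
\end{lemma}
\begin{proof}
Let $(\sigma_j,v_j)\to(\sigma,v)$, where $v_j$ is a sub-solution for $\sigma_j$. Let $v-\phi$ have a local maximum at $(s,y)$, which we may suppose strict. Then $v_j-\phi$ has local maxima at points $(s_j,y_j)\to(s,y)$. The Hamiltonians converge along these points. The targets of the jumps from $(s_j,y_j)$ stay in a bounded set, and both targets and costs converge uniformly in the impulse, so the two obstacles converge as well. Thus (\ref{eq.visc}) passes to the limit, as does the terminal inequality. Super-solutions are handled in the same way.

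The bounded functions form a countable union of closed sets. The uniformly continuous ones form the set $\bigcap_k\bigcup_j\{v:|v(z)-v(z')|\leq1/k\text{ whenever }|z-z'|\leq1/j\}$, where each set in braces is closed.
\end{proof}

\subsection{Facts from Descriptive Set Theory}
A subset of a Polish space $X$ is \textit{analytic} if it is the projection of a Borel subset of $X\times Y$ for some Polish space $Y$. It is \textit{complete analytic} if, in addition, every analytic subset of $\N^\N$ is its preimage under a continuous map. The complements of such sets are called \textit{coanalytic} and \textit{complete coanalytic}. A complete coanalytic set is not analytic, so neither kind of complete set is Borel.

Continuous functions have \textit{Baire class} $0$. For a countable ordinal $\alpha>0$, a function has class $\alpha$ if it is a pointwise limit of a sequence of functions of smaller classes. We use the following results from \cite{K95}:
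\begin{enumerate}[(F1)]
\item Among the non-empty compact subsets of $[1/2,1]$, with the Hausdorff distance, the uncountable ones form a complete analytic set (Hurewicz; Theorem 27.5);
\item If $X,Y$ are Polish and $B\subset X\times Y$ is Borel, then the set of $x$ for which exactly one $y$ satisfies $(x,y)\in B$ is coanalytic (Lusin; Theorem 18.11);
\item A map between Polish spaces with a Borel graph is Borel (Theorem 14.12);
\item On an uncountable Polish space there is, for every countable ordinal $\alpha$, a Borel set whose indicator is not of Baire class $\alpha$ (Theorems 22.4 and 24.3).
\end{enumerate}

\subsection{The Model Games}
Put
$$\tau(s):=\frac{1-e^{\lambda(s-T)}}{1-e^{-\lambda T}},\qquad\gamma:=\frac{\lambda}{1-e^{-\lambda T}}.$$
Then $\tau$ decreases from $1$ to $0$ on $[0,T]$, and $-\tau'+\lambda\tau=\gamma$. If data are wanted for $s>T$, we set $\tau(s)=0$ there. Fix two $C^\infty$ functions on $\R$:
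\begin{itemize}
\item $e$ has values in $[-1,1]$, equals $1$ on $[-3,3]$, and satisfies $e(y+8)=-e(y)$;
\item $\beta$ is $8$-periodic and non-negative, equals $2$ on $[-2,2]$, and vanishes for $3\leq|y|\leq4$.
\end{itemize}

\begin{definition}[Model Game]
Let $a,r,m$ be $8$-periodic $C^\infty$ functions such that
\begin{equation}\label{eq.arm}
|a'|\leq1,\quad|r|\leq1,\quad xa(x)\geq0\ \text{ for }|x|\leq3,\quad a(x)=r(x)=0\ \text{ for }3\leq|x|\leq4.
\end{equation}
The model game $\mathcal G(a,r,m)$ has $n=1$, $b=0$, and the following data, which do not depend on $\theta,\xi,\eta$:
\begin{equation*}
\begin{aligned}
g_\xi&=8+a(y),&\qquad c&=2-\tau(s)r(y),&\qquad G&=1-e,\\
g_\eta&=-8+a(y),&\chi&=2+\tau(s)r(y),&f&=\lambda G+\gamma(m-\beta e).
\end{aligned}
\end{equation*}
\end{definition}

These data are $C^\infty$ on $[0,T]\times\R$ and $16$-periodic in $y$. They satisfy \textbf{[H]}. Indeed, the costs lie in $[1,3]$ and are constant in the impulse, and \textbf{[H$_G$]} holds because $0\leq G\leq2$ while $c=\chi=2$ at time $T$.

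By (\ref{eq.arm}), the map $x\mapsto x+a(x)$ is non-decreasing and fixes the zeros of $a$. Therefore
\begin{equation}\label{eq.inv}
x\mapsto x+a(x)\ \text{ preserves every closed interval whose end points are zeros of }a.
\end{equation}
In particular $e(y+a(y))=e(y)$ for all $y$.

\begin{remark}
The maximizing player wishes to leave $(-3,3)$, where the running gain is low, and the minimizing player wishes to leave $(5,11)$, where it is high. They send the state back and forth, and each impulse changes its position modulo $8$ from $x$ to $x+a(x)$. When $r=0$, a zero of $a$ in $(-3,3)$ is a free loop $x\to x+8\to x$.
\end{remark}

\section{Viscosity Solutions of the Model Games}\label{Sect.3}
\subsection{Existence of Viscosity Solutions}
\begin{definition}[Profile]
Let $I$ be one of the intervals $[-4,0]$, $[0,4]$, $[-4,4]$. A profile over $I$ is a continuous $8$-periodic function $u$ on $I+8\Z$ such that
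\begin{equation}\label{eq.profile}
u(x)=u\bigl(x+a(x)\bigr)+r(x)\quad\text{and}\quad|u(x)-m(x)|\leq\beta(x)\qquad\text{for all }x\in I.
\end{equation}
We then set $W[u](s,y):=G(y)+\tau(s)u(y)$ on $[0,T]\times(I+8\Z)$.
\end{definition}

Note that $W[u](0,0)=u(0)$.

\begin{proposition}\label{Prop.exist}
Let $u$ be a profile over $I$, and write $W=W[u]$. On $[0,T]\times(I+8\Z)$ we have
\begin{equation}\label{eq.obst}
W-\Hs W=2(1-e),\qquad W-\Hi W=-2(1+e).
\end{equation}
The function $\Lambda:=-\partial_sW+\lambda W-f$ depends only on $y=x+8k$, where $x\in I$, and
\begin{equation}\label{eq.sign}
\Lambda\geq0\ \text{ if }e(y)=1,\qquad\Lambda\leq0\ \text{ if }e(y)=-1,\qquad\Lambda=0\ \text{ if }|x|\geq3.
\end{equation}
If $I=[-4,4]$, then $W$ is a BUC solution of (HJBI).
\end{proposition}
\begin{proof}
We have $G(y\pm8+a(y))-G(y)=2e(y)$. In $\Hs W-W$ and $\Hi W-W$ the terms containing $\tau$ cancel, by the first relation in (\ref{eq.profile}). This gives (\ref{eq.obst}). Next, $\Lambda=\gamma(u-m+\beta e)$, so the second relation gives (\ref{eq.sign}).

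Every $y$ falls under one of the three cases of (\ref{eq.sign}), and in each of them
$$\max\bigl\{\min[\Lambda,2(1-e)];-2(1+e)\bigr\}=0.$$
Let $I=[-4,4]$. The function $W$ is continuous and periodic in $y$, and $W(T,\cdot)=G$. At a local maximum of $W-\phi$ we have $\partial_s\phi\geq\partial_sW$, with equality if $s>0$. Since $H=-f$ does not depend on the gradient, (\ref{eq.visc}) follows. Minimum points are symmetric.
\end{proof}

\subsection{Uniqueness of Viscosity Solutions}
Because $b=0$, the viscosity inequalities can be used at a fixed state.

\begin{lemma}\label{Lem.freeze}
Let $v$ be a BUC sub-solution of a model game, $y\in\R$ and $\psi\in C^1([0,T])$. If $v(\cdot,y)-\psi$ attains its maximum over $[0,T]$ at $s<T$, then (\ref{eq.visc}) holds at $(s,y)$ with $\psi'(s)$ in place of $\partial_s\phi$. The corresponding statement holds for super-solutions and minima.
\end{lemma}
\begin{proof}
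Let $(s_j,y_j)$ maximize $v(s',y')-\psi(s')-(s'-s)^2-j(y'-y)^2$ over $[0,T]\times\R$. Since $v$ is bounded and continuous, $(s_j,y_j)\to(s,y)$. The inequality (\ref{eq.visc}) at $(s_j,y_j)$ contains no space derivative, and all its terms converge. The other case is symmetric.
\end{proof}

We now show that countably many zeros of $a$ do no harm, however they are arranged. The last step of the proof is Zygmund's device for proving monotonicity in the presence of an exceptional set (see \cite[Chapter VI]{S37}).

\begin{theorem}[Comparison Theorem]\label{Thm.comp}
Consider a model game and let $I$ be $[0,4]$ or $[-4,0]$. Assume that there is a profile $u$ over $I$, and that $a$ has at most countably many zeros in $I\cap[-3,3]$. Then every BUC sub-solution $v_1$ and every BUC super-solution $v_2$ satisfy
$$v_1\leq W[u]\leq v_2\quad\text{on }[0,T]\times(I+8\Z).$$
In particular, if $u$ is a profile over $[-4,4]$ and $a$ has at most countably many zeros in $[-3,3]$, then the game is well-posed and its solution is $W[u]$.
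\end{theorem}
\begin{proof}
Write $W=W[u]$, and let $d$ be either $v_1-W$ or $W-v_2$. Define
$$w(y):=\max_{0\leq s\leq T}d(s,y)^+\quad(y\in I+8\Z),\qquad\omega(x):=\sup_{k\in\Z}w(x+8k)\quad(x\in I).$$
As $d$ is BUC, the function $\omega$ is finite and continuous. We first prove that
\begin{equation}\label{eq.omega}
\omega(x)\leq\omega\bigl(x+a(x)\bigr)\ \text{ on }I,\qquad\omega(x)=0\ \text{ if }|x|\geq3.
\end{equation}
In Steps 1 and 2 we fix $y=x+8k$ with $w(y)>0$, and a time $s$ at which $w(y)$ is attained. The terminal inequality gives $s<T$, so Lemma \ref{Lem.freeze} applies with $\psi=W(\cdot,y)$.

\textbf{Step 1.} Let $d=v_1-W$. If $e(y)=-1$, then $W=\Hi W$ and $v_1\leq\Hi v_1$ at $(s,y)$. Subtracting gives
$$w(y)\leq w\bigl(y-8+a(x)\bigr).$$
If $\Lambda(y)\geq0$, then $-\partial_sW+\lambda v_1-f=\Lambda(y)+\lambda w(y)>0$ at $(s,y)$. This forces $v_1\leq\Hs v_1$ there, and (\ref{eq.obst}) gives
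\begin{equation}\label{eq.sub}
w(y)\leq w\bigl(y+8+a(x)\bigr)-2\bigl(1-e(y)\bigr).
\end{equation}
By (\ref{eq.sign}) one of these two cases occurs, which proves the first part of (\ref{eq.omega}).

If $|x|\geq3$, then $\Lambda=a=0$ on $x+8\Z$. Hence $w(y)\leq\bigl(w(y+8)-2(1-e(y))\bigr)^+$ for all $y\in x+8\Z$. We apply this twice and use $e(y)+e(y+8)=0$ to get $w(y)\leq(w(y+16)-4)^+$. Thus $\omega(x)\leq(\omega(x)-4)^+$, and $\omega(x)=0$.

\textbf{Step 2.} Let $d=W-v_2$. There are two possibilities at $(s,y)$. The first is $v_2\geq\Hi v_2$, and then (\ref{eq.obst}) gives
\begin{equation}\label{eq.super}
w(y)\leq w\bigl(y-8+a(x)\bigr)-2\bigl(1+e(y)\bigr).
\end{equation}
The second is that both $\Lambda(y)-\lambda w(y)\geq0$ and $v_2\geq\Hs v_2$. Then $\Lambda(y)>0$, so (\ref{eq.sign}) gives $|x|<3$ and $e(y)=1$. Hence $W=\Hs W$ and $w(y)\leq w(y+8+a(x))$. This proves the first part of (\ref{eq.omega}).

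If $|x|\geq3$, only (\ref{eq.super}) can occur. Applying it twice as in Step 1 gives $w(y)\leq(w(y-16)-4)^+$ on $x+8\Z$, and again $\omega(x)=0$.

\textbf{Step 3.} Let $I=[0,4]$ and let $Z$ be the set of zeros of $a$ in $[0,3]$. Suppose that $\max\omega>0$. Since $\omega(Z)$ is countable, there is a level $t\in(0,\max\omega)$ outside $\omega(Z)$. Let $x_1$ be the largest point of $I$ with $\omega(x_1)\geq t$. By (\ref{eq.omega}) and continuity, $x_1<3$ and $\omega(x_1)=t$. Hence $x_1\notin Z$, so $x_1+a(x_1)>x_1$. But $\omega(x_1+a(x_1))\geq t$ by (\ref{eq.omega}), which contradicts the choice of $x_1$. Therefore $\omega=0$. For $I=[-4,0]$ we take the smallest point with $\omega\geq t$ instead.
\end{proof}

\subsection{Complexity of Existence and Uniqueness}
Let $\mathcal X$ be the set of data with $n=1$, $b=0$ and $c=\chi=2$, in which $g_\xi,g_\eta,f,G$ are $16$-periodic $C^\infty$ functions of $y$ alone and $0\leq G\leq2$. It is a closed subset of $C^\infty(\R/16\Z)^4$, hence a Polish space. All its elements satisfy \textbf{[H]}, and it is a continuous family indexed by itself.

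\begin{theorem}\label{Thm.complete}
In $\mathcal X$, the set of data satisfying (E) is complete analytic. The set of data satisfying (U), the set of data satisfying (C), and the set of well-posed data are complete coanalytic.
\end{theorem}
\begin{proof}
\textbf{Step 1.} We prove the upper bounds. By Lemma \ref{Lem.closed}, the pairs $(\sigma,v)$ in which $v$ is a BUC solution for $\sigma$ form a Borel set. Its projection is the set where (E) holds. The failure of (U), or of (C), is likewise the projection of a Borel subset of $\mathcal X\times\mathcal C\times\mathcal C$. The data are well-posed exactly when (C) holds and there is exactly one BUC solution, which is a coanalytic condition by (F2).

\textbf{Step 2.} We encode compact sets. Let $J_1,J_2,\dots$ be the non-empty open subintervals of $(0,3)$ with rational end points. Choose $\rho_j\in C^\infty(\R)$, positive on $J_j$ and zero elsewhere, with $\|\rho_j\|_{C^j}\leq2^{-j}$. Choose also $\rho_0\in C^\infty(\R)$, negative on $(-3,0)$ and zero elsewhere, with $|\rho_0'|\leq1$. For a non-empty compact set $K\subset[1/2,1]$, let $a_K$ be the $8$-periodic function given on $[-4,4]$ by
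$$a_K:=\rho_0+\sum_{j\geq1}\min\{1,\operatorname{dist}(K,J_j)\}\,\rho_j.$$
The series converges in every $C^k$ norm, uniformly in $K$. So $K\mapsto a_K$ is continuous into $C^\infty$. The function $a_K$ satisfies (\ref{eq.arm}), and its set of zeros in $[-3,3]$ is $K\cup\{-3,0,3\}$.

Let $m_0:=0$. Let $m_1$ be an $8$-periodic $C^\infty$ function with values in $[0,1]$, equal to $0$ on $[-3,1]$ and to $1$ on $[2,3]$. Then $K\mapsto\mathcal G_i(K):=\mathcal G(a_K,0,m_i)$ is a continuous map into $\mathcal X$, for $i=0,1$.

\textbf{Step 3.} Let $K$ be countable. The function $0$ is a profile for $\mathcal G_0(K)$, so this game is well-posed by Theorem \ref{Thm.comp}. The game $\mathcal G_1(K)$ has a profile over $[0,4]$, equal to $1$ on $[0,3]$ and to $m_1$ on $[3,4]$. It also has the profile $m_1$ over $[-4,0]$. By Theorem \ref{Thm.comp}, a BUC solution would be equal to both $1$ and $0$ at $(0,0)$. So $\mathcal G_1(K)$ fails (E).

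\textbf{Step 4.} Let $K$ be uncountable. It then contains a Cantor set, so it carries a probability measure without atoms. The distribution function $F$ of this measure is continuous, and it is constant on the closure of each component of $\R\setminus K$. By (\ref{eq.inv}), $F(x+a_K(x))=F(x)$ on $[-4,4]$.

Hence $0$ and the periodic extension of $F(1-F)$ from $[-4,4]$ are two distinct profiles for $\mathcal G_0(K)$. By Proposition \ref{Prop.exist}, this game fails (U), and therefore (C). The periodic function equal to $F$ on $[-3,3]$ and to $m_1$ on $[3,5]$ is a profile for $\mathcal G_1(K)$ over $[-4,4]$. So $\mathcal G_1(K)$ satisfies (E).

We have shown that $\mathcal G_1(K)$ satisfies (E) exactly when $K$ is uncountable. Each of the other three properties holds for $\mathcal G_0(K)$ exactly when $K$ is countable. The result follows from (F1).
\end{proof}

\begin{corollary}\label{Cor.criterion}
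Consider any condition on data in $\mathcal X$ of the form ``there is an element of a Polish space which is in a given Borel relation with the data''. If this condition is sufficient for (U), for (C), or for well-posedness, then it is not necessary for that property.
\end{corollary}
\begin{proof}
The condition defines an analytic set, and a complete coanalytic set is not analytic.
\end{proof}

The corollary covers every Borel condition, such as an inequality between the costs or the absence of free loops. It also covers conditions which ask for an auxiliary continuous function, such as a strict super-solution.

\begin{remark}
The game $\mathcal G_1(\{1\})$ has no BUC solution, and $\mathcal G_0([1/2,1])$ has several. Thus Theorems 3.2 and 3.3 of \cite{EL22} do not hold under \textbf{[H]} alone. In the derivation of inequality (3.9) there, a difference of two maxima is bounded by the minimum of the differences, whereas only the maximum is available.
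\end{remark}

\section{Dependence of the Solution on the Data}\label{Sect.4}
From now on we consider only equations with a unique BUC solution. Let $\Sigma$ be a compact metric space and $\mathcal L$ a dense linear subspace of $C(\Sigma)$. Two cases will be used:
\begin{itemize}
\item the \textit{interval case}, where $\Sigma=[0,1]$ and $\mathcal L$ consists of the polynomials;
\item the \textit{Cantor case}, where $\Sigma=\{0,1\}^\N$ and $\mathcal L$ consists of the functions of finitely many coordinates.
\end{itemize}

\subsection{Games with Prescribed Solutions}
We first write an arbitrary bounded Borel function as the increment of a continuous function whose slopes belong to $\mathcal L$.

\begin{definition}[Path]
A path for $\varphi:\Sigma\to\R$ consists of a countable compact set $Z$, with $\{0,1\}\subset Z\subset[0,1]$, and a uniformly bounded family of continuous functions $p_\sigma$ on $[0,1]$ such that:
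\begin{enumerate}[i.]
\item $p_\sigma(0)=0$ and $p_\sigma(1)=\varphi(\sigma)$ for every $\sigma\in\Sigma$;
\item For each component $J$ of $[0,1]\setminus Z$ there is $\ell_J\in\mathcal L$ such that $p_\sigma$ is affine on $J$ with slope $\ell_J(\sigma)$, for every $\sigma$.
\end{enumerate}
The deviation of the path is $\sup_{\sigma,x}|p_\sigma(x)-x\varphi(\sigma)|$.
\end{definition}

\begin{lemma}\label{Lem.path}
Every bounded Borel function on $\Sigma$ has paths of arbitrarily small deviation.
\end{lemma}
\begin{proof}
Let $\mathcal D$ be the set of functions which have a path.

\textbf{Step 1.} If $\ell\in\mathcal L$, then $p_\sigma(x)=x\ell(\sigma)$ is a path, so $\mathcal L\subset\mathcal D$. A path can be multiplied by a scalar. Two paths can be run one after the other, on $[0,1/2]$ and $[1/2,1]$, which adds their increments and doubles their slopes. Hence $\mathcal D$ is a vector space.

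\textbf{Step 2.} Let $p$ be a path for $\varphi$ with $|p_\sigma|\leq M$. For an integer $N\geq1$, put
$$\tilde p_\sigma\Bigl(\frac{i+x}{N}\Bigr):=\frac{i\varphi(\sigma)+p_\sigma(x)}{N},\qquad i=0,\dots,N-1,\quad x\in[0,1].$$
This is a path for $\varphi$ with the same slopes, and its deviation is at most $2M/N$. So every element of $\mathcal D$ has paths of arbitrarily small deviation.

\textbf{Step 3.} Let $\varphi_1,\varphi_2,\ldots\in\mathcal D$ be uniformly bounded and converge pointwise to $\varphi$. Put $\varphi_0:=0$ and $x_j:=1-2^{-j}$. For $j\geq1$, Steps 1 and 2 give a path $(Z^j,p^j)$ for $\varphi_j-\varphi_{j-1}$ of deviation at most $2^{-j}$. Define
$$p_\sigma(x_{j-1}+2^{-j}x):=\varphi_{j-1}(\sigma)+p^j_\sigma(x)\quad(x\in[0,1]),\qquad p_\sigma(1):=\varphi(\sigma).$$
On $[x_{j-1},x_j]$, the values of $p_\sigma$ lie within $2^{-j}$ of the segment joining $\varphi_{j-1}(\sigma)$ to $\varphi_j(\sigma)$. Hence the functions $p_\sigma$ are uniformly bounded, and each is continuous at $1$. The set $\{1\}\cup\bigcup_{j}(x_{j-1}+2^{-j}Z^j)$ is countable and compact, and the slopes outside it belong to $\mathcal L$. Thus $\varphi\in\mathcal D$.

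By Step 3 and the density of $\mathcal L$, the space $\mathcal D$ contains $C(\Sigma)$. As it is closed under bounded pointwise limits, the monotone class theorem shows that it contains all bounded Borel functions.
\end{proof}

The slopes of a path may be unbounded. The next lemma shows that this does not affect the smoothness of the data, because the displacement $a$ can be taken as small as we wish on each interval.

\begin{lemma}\label{Lem.realize}
Let $Z$ be a countable compact set with $\{-3,0,3\}\subset Z\subset[-3,3]$, and let $J_1,J_2,\dots$ be the components of $[-3,3]\setminus Z$. Let $u_\sigma$, $\sigma\in\Sigma$, be continuous $8$-periodic functions with $|u_\sigma|\leq2$ which vanish for $2\leq|x|\leq4$. Assume that for each $j$ there are $\ell_j\in\mathcal L$ and $S_j\in C^\infty(\R)$ such that $u_\sigma-\ell_j(\sigma)S_j$ is constant on $J_j$, for every $\sigma$.

Then there is a continuous family of well-posed model games $\mathcal G(a,r_\sigma,0)$, with $a$ independent of $\sigma$, whose solutions are $W[u_\sigma]$. Moreover:
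\begin{enumerate}[(a)]
\item In the interval case, $r_\sigma(y)$ is a $C^\infty$ function of $(\sigma,y)$;
\item In the Cantor case, for each $y$, the value at $y$ of $r_\sigma$ and of all its derivatives depends on finitely many coordinates of $\sigma$.
\end{enumerate}
\end{lemma}
\begin{proof}
No interval $J_j$ contains $0$. Choose $\rho_j\in C^\infty(\R)$ with $x\rho_j(x)>0$ on $J_j$ and $\rho_j=0$ elsewhere, and put
$$R_j(x):=S_j(x)-S_j\bigl(x+\rho_j(x)\bigr).$$
The function $R_j$ is smooth and vanishes outside $J_j$. When $\rho_j$ is replaced by $\varepsilon\rho_j$ and $\varepsilon\downarrow0$, both functions tend to zero in $C^j$. We may therefore assume that
\begin{equation}\label{eq.small}
\|\rho_j\|_{C^j}+\|\ell_j\|\,\|R_j\|_{C^j}\leq2^{-j}.
\end{equation}
Here $\|\ell_j\|$ is the $C^j$ norm in the interval case and the supremum norm otherwise. Define, on $[-4,4]$ and then by periodicity,
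$$a:=\sum_j\rho_j,\qquad r_\sigma:=\sum_j\ell_j(\sigma)R_j.$$
By (\ref{eq.small}), these series may be differentiated term by term to any order, (\ref{eq.arm}) holds, and $\sigma\mapsto r_\sigma$ is continuous into $C^\infty$. The same bound gives (a). Assertion (b) holds because all derivatives of $R_j$ vanish outside $J_j$, and a point lies in at most one $J_j$.

If $x\in J_j$, then $x+a(x)$ lies in the closure of $J_j$, by (\ref{eq.inv}). Hence
$$u_\sigma(x)-u_\sigma\bigl(x+a(x)\bigr)=\ell_j(\sigma)R_j(x)=r_\sigma(x).$$
At the other points of $[-4,4]$ we have $a=r_\sigma=0$. Also $|u_\sigma|\leq\beta$. Thus $u_\sigma$ is a profile over $[-4,4]$. The set of zeros of $a$ in $[-3,3]$ is the countable set $Z$, so Theorem \ref{Thm.comp} applies.
\end{proof}

\subsection{Characterization of the Parameter-to-Solution Maps}
We call $\varphi:\Sigma\to\R$ \textit{piecewise continuous} if $\Sigma$ is a countable union of closed sets on each of which the restriction of $\varphi$ is continuous.

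\begin{theorem}[Realization Theorem]\label{Thm.realize}
Let $\varphi:\Sigma\to[0,1]$ be a Borel function. There is a continuous family of well-posed model games $\mathcal G(a,r_\sigma,0)$, with properties (a) and (b) of Lemma \ref{Lem.realize}, whose solutions satisfy
$$W_\sigma(0,0)=\varphi(\sigma)\quad\text{for every }\sigma\in\Sigma.$$
If $\varphi$ is piecewise continuous, the family can be chosen so that every $W_\sigma$ is $C^\infty$. If $\varphi$ is continuous, it can be chosen so that, in addition, each derivative of $W_\sigma$ is bounded uniformly in $\sigma$.
\end{theorem}
\begin{proof}
\textbf{Step 1.} By Lemma \ref{Lem.path}, the function $\varphi$ has a path $(Z_0,p)$ of deviation at most $1$, so $|p_\sigma|\leq2$. Put $u_\sigma(x):=p_\sigma(1-|x|)$ for $|x|\leq1$ and $u_\sigma(x):=0$ for $1\leq|x|\leq4$, and extend periodically. Lemma \ref{Lem.realize} applies with $S_j(x)=x$ and
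$$Z=\{-3,3\}\cup\{x\in[-1,1]:1-|x|\in Z_0\}.$$
It gives $W_\sigma(0,0)=u_\sigma(0)=\varphi(\sigma)$.

\textbf{Step 2.} Let $\varphi$ be continuous on each of the closed sets $\Sigma_1,\Sigma_2,\dots$, which cover $\Sigma$. After taking finite unions we may suppose that these sets increase. By Tietze's theorem and the density of $\mathcal L$, there are $\varphi_j\in\mathcal L$ with $|\varphi_j|\leq2$ on $\Sigma$ and $|\varphi_j-\varphi|\leq2^{-j^2}$ on $\Sigma_j$. Put $\varphi_0:=0$. Let $S:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,\infty)$. Define
$$u_\sigma(x):=\varphi_j(\sigma)+\bigl(\varphi_{j-1}(\sigma)-\varphi_j(\sigma)\bigr)S\bigl(2^j|x|-1\bigr)\quad\text{for }2^{-j}\leq|x|\leq2^{1-j},\ j\geq1.$$
Set also $u_\sigma(0):=\varphi(\sigma)$ and $u_\sigma(x):=0$ for $1\leq|x|\leq4$, and extend periodically.

On $[-4,4]$ this function is smooth away from $0$. It is continuous at $0$ because $\varphi_j(\sigma)\to\varphi(\sigma)$. If $\sigma\in\Sigma_k$ and $j>k$, its derivative of order $i\geq1$ on the $j$-th pair of intervals is bounded by $C_i2^{ij-(j-1)^2}$, where $C_i$ depends only on $S$ and $i$. This tends to $0$ as $j\to\infty$, so $u_\sigma$ is $C^\infty$. Lemma \ref{Lem.realize} applies with $Z=\{0,\pm3\}\cup\{\pm2^{-j}:j\geq0\}$, and $W_\sigma=G+\tau u_\sigma$ is $C^\infty$.

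If $\varphi$ is continuous we take $\Sigma_j=\Sigma$ for all $j$, and the bounds are uniform in $\sigma$.
\end{proof}

The three classes of functions in Theorem \ref{Thm.realize} cannot be enlarged, in any dimension.

\begin{theorem}\label{Thm.converse}
Consider any continuous family over $\Sigma$ in which each equation has exactly one BUC solution $W_\sigma$. Fix $(s,y)$ and put $\varphi(\sigma):=W_\sigma(s,y)$. Then:
\begin{enumerate}[i.]
\item The function $\varphi$ is Borel;
\item If each $W_\sigma$ is H\"older continuous, with exponent and constant depending on $\sigma$, then $\varphi$ is piecewise continuous;
\item If the functions $W_\sigma$ have a common bound and a common modulus of continuity, then $\varphi$ is continuous.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma \ref{Lem.closed}, the graph of $\sigma\mapsto W_\sigma$ is the intersection of a closed subset of $\Sigma\times\mathcal C$ with the Borel set $\Sigma\times\mathrm{BUC}$. So (F3) gives i.

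Let $\mathcal K$ be a compact subset of $\mathcal C$ contained in BUC. The part of the graph lying in $\Sigma\times\mathcal K$ is compact. Hence $\{\sigma:W_\sigma\in\mathcal K\}$ is closed, and $\sigma\mapsto W_\sigma$ is continuous on it. With the Ascoli-Arzel\`a theorem, this gives iii. It also gives ii, if we use the countably many compact sets
$$\mathcal K_k:=\bigl\{v:\ |v|\leq k,\ \ |v(z)-v(z')|\leq k|z-z'|^{1/k}\text{ whenever }|z-z'|\leq1\bigr\},$$
whose union contains every bounded H\"older function.
\end{proof}

\section{Approximation of the HJBI Equation}\label{Sect.5}
\subsection{The Approximate Equation}
We begin with a well-posed equation on which (HJBI$_h$) fails for every choice of the damping factor.

\begin{proposition}\label{Prop.scheme}
Let $a$ satisfy (\ref{eq.arm}) and vanish in $[-3,3]$ only at $-3$, $0$ and $3$. The game $\mathcal G(a,0,0)$ has constant costs and is well-posed, with the $C^\infty$ solution $W(s,y)=G(y)$. For every $\Phi$ and every $h=T/N<1/\lambda$,
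$$v_h(0,0)\leq W(0,0)-\frac{2\Phi(h)}{1+\Phi(h)}.$$
In particular, $v_h(0,0)$ does not converge to $W(0,0)$.
\end{proposition}
\begin{proof}
The first assertion is Theorem \ref{Thm.comp} with $u=0$, and $W(0,0)=0$. Write $\Phi=\Phi(h)$, $z(s):=v_h(s,0)$ and $z_*:=-2\Phi/(1+\Phi)$. The maximizing player jumps from $0$ to $8$, the minimizing player jumps from $8$ to $0$, and $f(0)=-2\gamma$. So (HJBI$_h$) gives
$$v_h(s,8)\leq\Phi\bigl(z(s)+2\bigr),\qquad z(s)\leq\max\bigl\{\Phi\bigl(v_h(s,8)-2\bigr),\ (1-\lambda h)z(s+h)-2\gamma h\bigr\}.$$
The inequality $z\leq\Phi^2(z+2)-2\Phi$ is equivalent to $z\leq z_*$. Therefore
$$z(s)\leq\max\bigl\{z_*,\ (1-\lambda h)z(s+h)-2\gamma h\bigr\}.$$
Since $|z_*|\leq1$ and $\gamma\geq\lambda$, we have $(1-\lambda h)z_*-2\gamma h\leq z_*$. Backward induction from $z(T)=0$ now gives
$$z(0)\leq\max\Bigl\{z_*,\ -\frac{2\gamma}{\lambda}\bigl(1-(1-\lambda h)^N\bigr)\Bigr\}.$$
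As $(1-\lambda h)^N\leq e^{-\lambda T}$, the second term is at most $-2$. Hence $z(0)\leq z_*$.
\end{proof}

\begin{remark}
The proof of \cite[Theorem 4.2]{EL22} rests on the equicontinuity of $\{v_h\}$ stated in Lemma 4.1 of that paper. The modulus of continuity obtained there depends on the number of fixed-point iterations, so it does not pass to the limit.
\end{remark}

\subsection{Arbitrary Computational Algorithms}
One may hope to avoid Proposition \ref{Prop.scheme} by changing the scheme, or by sending the time step, the mesh size, the damping and other parameters to their limits one after another. We now rule out all such methods.

Following \cite[Definitions 2.3--2.5]{BHNS}, a \textit{general algorithm} reads finitely many exact point values of the data and of their derivatives, and returns a real number. It may choose the points adaptively and perform any operations on the values. The only requirement is that its output is the same for all data which agree on the values it has read. A \textit{tower of height $k$} for a class of well-posed data is a family of general algorithms $A_{n_k,\dots,n_1}$ such that
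\begin{equation}\label{eq.tower}
W(0,0)=\lim_{n_k\to\infty}\cdots\lim_{n_1\to\infty}A_{n_k,\dots,n_1}
\end{equation}
for all data in the class, each of the successive limits being required to exist. The \textit{Solvability Complexity Index} is infinite if there is no tower of any height.

\begin{theorem}\label{Thm.towers}
Fix any $T>0$ and $\lambda>0$.
\begin{enumerate}[i.]
\item For every countable ordinal $\alpha$ there is a family of well-posed model games, whose data are $C^\infty$ in $(\sigma,s,y)\in[0,1]\times[0,T]\times\R$, such that $\sigma\mapsto W_\sigma(0,0)$ is not of Baire class $\alpha$. In particular, there is one such family on which (\ref{eq.tower}) cannot hold for all $\sigma$, for any $k$ and any quantities $A_{n_k,\dots,n_1}$ that depend continuously on $\sigma$.
\item The problem of computing $W(0,0)$ for well-posed model games has infinite Solvability Complexity Index. This is already so on a set of such games which is compact in $C^\infty$, and in which only the impulse costs vary.
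\end{enumerate}
\end{theorem}
\begin{proof}
By (F4) there is a Borel function $\varphi:[0,1]\to\{0,1\}$ which is not of class $\alpha$. Theorem \ref{Thm.realize}, in the interval case, gives the required family. An iterated limit of height $k$ of continuous functions has class $k$, so any infinite $\alpha$ gives the second assertion of i.

For ii, choose a Borel function $\varphi:\{0,1\}^\N\to\{0,1\}$ of no finite class, and apply Theorem \ref{Thm.realize} in the Cantor case. The resulting set of games is compact, since $\sigma\mapsto r_\sigma$ is continuous into $C^\infty$. Run a general algorithm on the game with parameter $\sigma$. By property (b), the values that it reads depend on finitely many coordinates of $\sigma$. Its output is therefore constant near $\sigma$. So every general algorithm defines a continuous function on $\{0,1\}^\N$. A tower of height $k$ would make $\varphi$ a function of class $k$, a contradiction.
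\end{proof}

Part i applies also to semi-discrete methods which use the data on the whole line. For instance, $v_h(0,0)$ is continuous in $\sigma$, by the contraction property. There is no conflict with \cite{BS91}, because (C) compares only continuous functions. Theorem \ref{Thm.towers} shows that, for (HJBI), this weaker comparison principle cannot take the place of the semicontinuous one for any scheme.

Our last result concerns a single game, for which a method may be specially designed.

\begin{corollary}\label{Cor.computable}
Let $T$ and $\lambda$ be computable and let $k\geq1$. There is a well-posed model game with computable data for which $W(0,0)$ is not a $k$-fold iterated limit of a computable family of rational numbers.
\end{corollary}
\begin{proof}
The $k$-fold iterated limits of computable families of rationals form a strictly increasing hierarchy \cite{ZW01}. Choose $z\in[0,1]$ which is such a limit of height $k+1$ but not of height $k$. By truncation we may take all the rationals in $[0,1]$. Let $\Sigma$ be a single point. Say that a program \textit{describes} a path if it gives a rational bound for $|p|$ and lists, without repetition, the intervals $J$ with their slopes, all end points and slopes being rational.

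A rational $q$ has the path $x\mapsto qx$. Subtracting two paths, and repeating a path as in Step 2 of Lemma \ref{Lem.path}, are effective operations on programs. The number of repetitions needed for a given deviation is computed from the bound. In Step 3 of that lemma, the intervals and slopes of $p$ are obtained from those of the paths $p^j$ by rational rescaling. Neither the numbers $\varphi_j$ nor their limit is used for this, and $|p|\leq2$ if all $\varphi_j$ lie in $[0,1]$. Thus a computable sequence of programs for the $\varphi_j$ yields, effectively, a program for their limit. After $k+1$ such stages we obtain a program which describes a path for $z$, with $|p|\leq2$.

We use this path in Step 1 of Theorem \ref{Thm.realize}. There $S_j(x)=x$, so $R_j=-\rho_j$. Take for $\rho_j$ a rational multiple of an affine copy of the standard bump function, with the multiple computed so that (\ref{eq.small}) holds. The series for $a$ and $r$ then converge at a known rate, so these functions are computable. The functions $e$ and $\beta$ can be chosen computable too, and $W(0,0)=z$.
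\end{proof}

\section{Conclusion}
We have examined BUC viscosity solutions of the double-obstacle HJBI equation under the assumptions of \cite{EL22}. Even for smooth periodic data on the line with constant costs, no Borel condition characterizes existence, uniqueness or comparison. When the costs may depend on time and state, well-posedness ensures that the solution at a point is a Borel function of the parameter of a continuous family, and nothing more. No finite tower of algorithms then computes it in general. A convergence theorem must therefore assume more than well-posedness in BUC.

Two questions are left open:
\begin{enumerate}
\item Theorem \ref{Thm.realize} uses time-dependent costs. Does it hold for autonomous data?
\item Our main examples use functions which vanish to infinite order. How many limits are needed for well-posed equations with real-analytic periodic data?
\end{enumerate}

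\end{document}
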